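\documentclass{article}
\usepackage{amssymb, fullpage}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\begin{document}

\title{On the Hardness of Two-Round Minimum Latency Scheduling\\ with Unrestricted Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that minimum latency scheduling (MLS) in the physical (SINR) model with unrestricted power levels is NP-hard for every fixed rational path loss exponent $\alpha>0$ and every fixed rational threshold $\beta>0$. For each fixed $k\ge2$, it is strongly NP-hard to decide whether a collection of unit-length messages in the Euclidean plane can be sent in $k$ rounds. Consequently, no polynomial-time algorithm has approximation ratio below $3/2$ unless P${}={}$NP. If coordinates are written in binary, NP-hardness and the bound $3/2$ hold even when all nodes lie on a line.

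Lin and Schalekamp proved hardness in the plane for $\alpha\ge3$, with three rounds and ratio $4/3$, and asked whether the problem stays hard as $\alpha$ approaches $2$. Our result answers their question and also covers the exponents $\alpha\le2$.
\end{abstract}

\section{Introduction}
An instance of the minimum latency scheduling (MLS) problem is a collection of wireless messages, each with a sender and a receiver in the Euclidean plane. A schedule gives each message a round and a positive power. At every receiver, the ratio of the signal to the interference plus noise must exceed a threshold $\beta$, where signals decay as the $\alpha$th power of distance. The aim is to use few rounds.

Lin and Schalekamp~\cite{LS12} showed that, for $\alpha\ge3$ and $\beta=1$, it is NP-hard to decide whether three rounds suffice. This rules out approximation ratios below $4/3$. They left open the case of exponents close to $2$. We extend hardness to all positive rational exponents, and we lower the number of rounds to two.

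\begin{theorem}\label{thm:main}
Fix rational numbers $\alpha>0$ and $\beta>0$. Consider MLS with unrestricted powers, on instances in which every message has length exactly $1$.
\begin{enumerate}
\item[(a)] In the plane, for every fixed $k\ge2$, it is strongly NP-hard to decide whether $k$ rounds suffice.
\item[(b)] On a line, for every fixed $k\ge2$, the same question is NP-hard when coordinates are written in binary. It is strongly NP-hard on a line when $k$ is part of the input.
\end{enumerate}
\end{theorem}

Here \emph{strongly} means that the numerators and denominators of all coordinates are bounded by a polynomial in the number of messages. The one remaining value, $k=1$, involves no scheduling: it asks whether a system of linear inequalities in the powers has a solution.

\begin{corollary}\label{cor:approx}
Fix rational $\alpha,\beta>0$. Unless P${}={}$NP, no polynomial-time algorithm approximates MLS with unrestricted powers within a factor below $3/2$. This holds for unit-length messages, both in the plane with polynomially bounded coordinates and on a line with binary coordinates.
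\end{corollary}

There are two obstacles. First, a single receiver puts no limit on interference, because its sender can always raise its power. Second, the interference from a planar array of equally strong senders diverges when $\alpha\le2$, and that from a single row diverges when $\alpha\le1$. This defeats the usual analysis of gadgets built from local conflicts. We therefore place almost all messages far apart, so that they barely disturb one another. We then add a small group of messages that is just short of being infeasible. This group is sensitive enough to measure the weak interference among all the others.

\subsection{Previous Work}
The physical model is due to Gupta and Kumar~\cite{GK00}. Goussevskaia, Oswald and Wattenhofer~\cite{GOW07} proved NP-hardness of scheduling in the plane with uniform power, by a reduction from Partition. Tonoyan~\cite{T11} used Partition to obtain the bound $3/2$ for fixed linear powers in specially constructed metric spaces. We borrow from these reductions the idea of forcing one special receiver into each round and treating its tolerance as the capacity of a bin. In both papers the capacity comes from the prescribed powers. Katz, V\"olker and Wagner~\cite{KVW10} proved hardness when powers may be chosen between given bounds.

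The closest result to ours is that of Lin and Schalekamp~\cite{LS12}, who allow all powers and reduce from planar $3$-coloring. They also announce hardness for arbitrary $\alpha$ in the presence of noise and a maximum power. We know of no published hardness result for the unrestricted planar problem with $\alpha<3$, or with a factor above $4/3$.

On the algorithmic side, for the plane with $\alpha>2$, Kesselheim~\cite{K11} gave an $O(\log n)$-approximation for $n$ messages. Halld\'orsson and Tonoyan~\cite{HT15} gave an $O(\log^*\Delta)$-approximation, where $\Delta$ is the ratio of the largest to the smallest message length.

Our planar reduction passes through the problem of splitting a point set into two parts of small Riesz energy. The related problem of selecting one low-energy subset of prescribed size was shown to be NP-hard in the plane by Emmerich~\cite{E26} for exponent $2$, by encoding Ising spins, and by Navarro and Emmerich~\cite{NE26} for exponent $1$. We do not use these results. We do use two ideas from mathematical physics, and prove the versions that we need. One is the decomposition of an inverse power law into overlaps of balls, due to Fefferman and de la Llave~\cite{FL86}. The other is that repelling particles on a line prefer the most even arrangement; see Hubbard~\cite{H78}.

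\subsection{Outline}
Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:overview} explains the plan of the proof. Section~\ref{sec:red} builds the gadgets and proves Theorem~\ref{thm:main}, first on a line and then in the plane. Section~\ref{sec:open} lists some questions that we leave open. The estimates behind the gadgets are proved in the two appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Minimum Latency Scheduling Problem}
A message $i$ has a sender $s_i$ and a receiver $r_i$, which are points with rational coordinates. Its length is the Euclidean distance $d(s_i,r_i)$. As in~\cite{LS12}, the input is a multiset of messages, and copies count as different messages. A $k$-round schedule is a partition of the input into $k$ feasible sets, some of which may be empty.

\subsection{Physical Model (SINR Model)}
Let $\nu_i\ge0$ be the noise at $r_i$. A set $S$ of messages is \emph{feasible} if there are powers $P_i>0$ such that
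\[
\frac{P_i}{d(s_i,r_i)^\alpha}>\beta\Big(\nu_i+\sum_{j\in S\setminus\{i\}}\frac{P_j}{d(s_j,r_i)^\alpha}\Big)\qquad\text{for all }i\in S.
\]
A distance of zero gives infinite interference. For $\beta\ge1$, which is the range considered in~\cite{LS12}, these inequalities prevent two messages with a common node from sharing a round. For $\beta<1$ we take the same inequalities as the definition, so a few copies of a message may then share a round.

\subsection{No Noise, Unit Lengths}
Noise has no effect on feasibility, since a solution without noise can be scaled up until it overcomes any given noise. All of our messages have length $1$. Put
\[
A_{ij}=\beta\,d(s_j,r_i)^{-\alpha}\quad(i\ne j),\qquad A_{ii}=0.
\]
Then $S$ is feasible exactly when there are positive powers with
\begin{equation}\label{eq:feas}
P_i>\sum_{j\in S}A_{ij}P_j\qquad\text{for all }i\in S.
\end{equation}

Constants, including those in $O(\cdot)$, depend only on $\alpha$ and $\beta$. Every real number that the reductions use has an explicit formula with polynomially many rational powers, and only polynomially many of its digits are needed. We assume that $\alpha$ and $\beta$ are rational only so that these digits can be computed in polynomial time.

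\section{High Level Overview of the Reduction}\label{sec:overview}
Each instance consists of a \emph{budget gadget} near the origin and of distant messages called \emph{items}. The gadget forces a nearly infeasible set of messages, its \emph{core}, into every round. An item needs enough power to overcome the core, and that power comes back to the core as interference. The strength of this feedback does not change when powers are rescaled. It therefore gives each round a capacity, even though powers are unrestricted.

To first order, the feedback is a sum of one term per item, determined by the distance of the item from the core. This is enough to encode bin packing on a line. With a fixed number of bins, however, bin packing is only weakly NP-hard.

For strong hardness we use the second-order term, which records the interference among the items. If all items are at almost the same distance from the core, this term is essentially proportional to the \emph{energy}
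\[
E(T)=\sum_{p,p'\in T,\ p\ne p'}d(p,p')^{-\alpha}
\]
of their positions. All sums over pairs in this paper are over ordered pairs. We show that it is hard to split a planar point set into two halves of small energy.

Think of the two halves as positive and negative charges. A dense vertical row of points, which we call a \emph{rod}, has least energy when its signs alternate. From a distance, an alternating rod looks like two half charges at its ends, because the rest of its field cancels. A rod thus carries one bit between its ends while hardly affecting anything that it passes. This cancellation works for every $\alpha>0$, and it removes the need for crossing gadgets. We arrange the lower ends of the rods into \emph{variable gadgets} and the upper ends into \emph{clause gadgets}.

\section{Reduction}\label{sec:red}
\subsection{Budget Gadget}
Let $q=\lceil1/\beta\rceil$, so that $\beta(q-1)<1\le\beta q$. For $\beta\ge1$ this is simply $q=1$. Given $t>0$, the budget gadget for $k$ rounds consists of $kq$ copies of each of the two messages
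\[
(-1,0)\to(0,0)\qquad\text{and}\qquad(1+t,0)\to(t,0).
\]
A \emph{core} $Z$ consists of $q$ copies of each.

\begin{lemma}\label{lem:core}
In a $k$-round schedule of any instance containing the gadget, the gadget messages in each round form a core.
\end{lemma}
\begin{proof}
Suppose that more than $q$ copies of one message share a round, and let $P$ be the least of their powers. Then~\eqref{eq:feas} gives $P>\beta qP\ge P$, a contradiction. Since there are $kq$ copies, every round contains exactly $q$.
\end{proof}

The restriction of $A$ to a core is symmetric. Each of its rows and columns has sum $1-2qB$, where the \emph{budget} $B$ is
\[
B=B(t)=\frac{1-\beta(q-1)-\beta q(1+t)^{-\alpha}}{2q}.
\]

\begin{fact}\label{fact:tune}
There are constants $b_0,t_0>0$ with the following property. Given $0<\xi<b\le b_0$, one can find in polynomial time a rational $t\in(0,t_0]$ with denominator $O(1/\xi)$ such that $|B(t)-b|\le\xi$.
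\end{fact}
\begin{proof}
We have $B(0)\le0$, $\lim_{t\to\infty}B(t)>0$, and $0<B'(t)\le\alpha\beta/2$. Choose an integer $t_0$ with $B(t_0)>0$, and put $b_0=B(t_0)$. Apply bisection to the multiples of $1/\lceil\alpha\beta/\xi\rceil$ in $[0,t_0]$, evaluating $B(t)-b$ to within $\xi/4$. The values of $B$ at consecutive multiples differ by at most $\xi/2$, so this finds a $t$ with $|B(t)-b|\le\xi$. It is positive because $B(t)>0$.
\end{proof}

Suppose that each item $j$ is given a number $\gamma_j>0$, and that for some $\lambda\ge1$ we have
\begin{equation}\label{eq:lambda}
\gamma_j/\lambda\le A_{zj},\,A_{jz}\le\lambda\gamma_j\qquad\text{for all gadget messages }z\text{ and items }j.
\end{equation}
Define the \emph{load} of a set $T$ of items by
\[
\Phi(T)=\sum_{j\in T}\gamma_j^2+\sum_{i,j\in T}\gamma_iA_{ij}\gamma_j.
\]
The next lemma says that, up to small errors, a round is feasible exactly when its load is below the budget. Its proof is in Appendix~\ref{app:budget}.

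\begin{lemma}[Budget lemma]\label{lem:budget}
Let $Z$ be a core and $T$ a set of items, and assume~\eqref{eq:lambda}.
\begin{enumerate}
\item[(i)] If $Z\cup T$ is feasible, then $\Phi(T)<\lambda^2B$.
\item[(ii)] Suppose that $\gamma_i\le\Gamma$ and $\sum_{j\in T}A_{ij}\le\eta$ for all $i\in T$, where $0<\eta\le1/2$. If
\[
\lambda^2\big(\Phi(T)+3\eta^2\Gamma^2|T|\big)<B,
\]
then $Z\cup T$ is feasible.
\end{enumerate}
\end{lemma}

\subsection{Items on a Line}
In the bin packing problem we are given positive integers $w_1,\dots,w_n\le W$. We ask whether the indices can be split into $k$ sets $T$, each with $w(T)=\sum_{j\in T}w_j\le W$. This is NP-hard for every fixed $k\ge2$: take an instance of Partition and add $k-2$ numbers equal to $W$. It is strongly NP-hard when $k\le n$ is part of the input~\cite{GJ79}.

To keep the items apart, we first make the sizes distinct. Let $v_j=w_j+j/(10n^2)$. Then
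\[
1\le v_j\le2W,\qquad |v_i-v_j|\ge\frac1{10n^2}\ \ (i\ne j),\qquad\sum_j(v_j-w_j)\le\frac1{10}.
\]
For a large integer $R$, put $R_j=Rv_j^{-1/(2\alpha)}$ and choose an integer $x_j$ within $1$ of $R_j$. Item $j$ is the message $(x_j,0)\to(x_j+1,0)$. Set
\[
\gamma=\beta R^{-\alpha},\qquad\gamma_j=\beta R_j^{-\alpha}=\gamma\sqrt{v_j}.
\]
Every distance between a node of item $j$ and a node of the gadget is within $t_0+3$ of $R_j$. Moreover, using the mean value theorem for the second bound,
\[
R_j\ge R(2W)^{-1/(2\alpha)},\qquad |R_i-R_j|\ge\frac{R\,(2W)^{-1-1/(2\alpha)}}{20\alpha n^2}\quad(i\ne j).
\]
We can therefore choose $R$, bounded by a polynomial in $nW$, so that:
\begin{itemize}
\item \eqref{eq:lambda} holds with $\lambda^2=1+1/(20W)$, for every $t\in(0,t_0]$;
\item for each item $i$, the sum of $A_{ij}$ over all items $j$ is at most $\eta=1/(100nW)$;
\item $(W+1)\gamma^2\le b_0$.
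\end{itemize}
Using Fact~\ref{fact:tune}, add a budget gadget for $k$ rounds with $W+0.4\le B/\gamma^2\le W+0.6$.

\begin{proposition}\label{prop:line}
This instance has a $k$-round schedule if and only if the numbers $w_j$ fit into $k$ bins of capacity $W$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:core}, it suffices to show that $Z\cup T$ is feasible exactly when $w(T)\le W$. If $Z\cup T$ is feasible, then Lemma~\ref{lem:budget}(i) gives
\[
w(T)\le\Phi(T)/\gamma^2<\lambda^2(W+0.6)<W+1,
\]
and $w(T)$ is an integer. Conversely, let $w(T)\le W$ and take $\Gamma^2=2W\gamma^2$. Then
\[
\frac{\Phi(T)+3\eta^2\Gamma^2|T|}{\gamma^2}\le W+\frac1{10}+2Wn\eta+6Wn\eta^2\le W+\frac18.
\]
Since $\lambda^2(W+1/8)<W+0.4$, Lemma~\ref{lem:budget}(ii) applies.
\end{proof}

All numerators and denominators in the instance are bounded by a polynomial in $nW$, and can be computed in time polynomial in $n$ and $\log W$. This proves Theorem~\ref{thm:main}(b).

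\subsection{Variable and Clause Gadgets}
We now turn to the plane. A \emph{signing} of a finite point set $X$ is a map $\sigma:X\to\{-1,1\}$. Its \emph{signed energy} is
\[
H(\sigma)=\sum_{p\ne p'}\sigma(p)\sigma(p')\,d(p,p')^{-\alpha}.
\]
If $X^+$ and $X^-$ are the two sign classes, then
\begin{equation}\label{eq:split}
E(X^+)+E(X^-)=\tfrac12\big(E(X)+H(\sigma)\big).
\end{equation}
A signing of collinear points is \emph{alternating} if consecutive points have opposite signs. The two alternating signings have the same signed energy. The following lemma, proved in Appendix~\ref{app:rods}, does not require equal spacing.

\begin{lemma}[Alternation]\label{lem:alt}
There is a constant $c_0>0$ with the following property. Let $X$ be a finite set of integer points on an axis-parallel line, and let $\tau$ be an alternating signing of $X$. If $\sigma$ gives the same sign to two consecutive points at distance $\ell$, then $H(\sigma)\ge H(\tau)+c_0\ell^{-\alpha-3}$.
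\end{lemma}

By decreasing $c_0$, we may assume that it is rational and at most $2^{3-\alpha}$.

We reduce from monotone not-all-equal $3$-satisfiability. A formula has $m$ clauses, each consisting of three distinct variables. It is \emph{satisfiable} if the variables can be given values $\pm1$ so that each clause contains both values. This is the same as $2$-coloring a $3$-uniform hypergraph, which is NP-hard~\cite{L73,DRS05}. We assume that every variable occurs, and number the variables $1,2,\dots$.

List each clause twice in succession, and number the resulting copies $1,\dots,2m$. Number the three occurrences of variables in copy $c$ by $3c-2$, $3c-1$ and $3c$. There are $N=6m$ occurrences. Write $v(e)$ for the variable and $c(e)$ for the clause copy of occurrence $e$. For an integer $K\ge4$, give each occurrence a \emph{lower end} and an \emph{upper end}:
\[
p_e=\big(e,\,-Kv(e)\big),\qquad
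p'_e=\begin{cases}\big(e,\,Kc(e)+\sqrt3\big)&\text{if }e=3c(e)-1,\\[2pt] \big(e,\,Kc(e)\big)&\text{otherwise.}\end{cases}
\]
A \emph{variable gadget} consists of the lower ends belonging to one variable. These are integer points on a horizontal line. A \emph{clause gadget} consists of the upper ends belonging to one clause copy. These form an equilateral triangle of side $2$.

For $u\in\{-1,1\}^N$, give $p_e$ the sign $u_e$ and $p'_e$ the sign $-u_e$. Let $J(u)$ be the signed energy of the ends, leaving out the pairs that belong to a single occurrence:
\[
J(u)=\sum_{e\ne f}u_eu_f\Big(d(p_e,p_f)^{-\alpha}-d(p'_e,p_f)^{-\alpha}-d(p_e,p'_f)^{-\alpha}+d(p'_e,p'_f)^{-\alpha}\Big).
\]
Put $g_0=c_0N^{-\alpha-3}$.

\begin{lemma}\label{lem:ends}
There are a polynomially bounded $K$ and an explicit number $J_0$ such that $\min_uJ(u)\le J_0+g_0/8$ if the formula is satisfiable, and $\min_uJ(u)\ge J_0+7g_0/8$ otherwise.
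\end{lemma}
\begin{proof}
Call a variable gadget \emph{good} if its signs alternate, and a clause gadget \emph{good} if it contains both signs. The signed energy within a clause gadget is $-2^{1-\alpha}$ if it is good and $3\cdot2^{1-\alpha}$ otherwise. Together with Lemma~\ref{lem:alt}, this shows that all good signings of a given gadget have the same signed energy, and that all its other signings exceed this value by at least $g_0$. Let $J_0$ be the sum of the good values over all gadgets.

From left to right, the points of a variable gadget belong alternately to first and second copies of clauses. Hence all variable gadgets are good exactly when there is an assignment $x$ such that $u_e=x_{v(e)}$ in first copies and $u_e=-x_{v(e)}$ in second copies. In that case, all clause gadgets are good exactly when $x$ satisfies the formula. So the sum of the signed energies within gadgets can equal $J_0$ if the formula is satisfiable, and is at least $J_0+g_0$ otherwise.

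Points in different gadgets are at distance at least $K/2$. Such pairs contribute at most $4N^2(K/2)^{-\alpha}$ to $J(u)$ in absolute value. A polynomially bounded $K$ makes this at most $g_0/8$.
\end{proof}

\subsection{Rod Gadget}
So far we have assumed that the two ends of an occurrence have opposite signs. Rods enforce this. Let $a\ge4$ be an even integer, and magnify the picture by the factor $a$. Put $y_e=-aKv(e)$, and let $y'_e$ be an even integer within $2$ of the second coordinate of $ap'_e$. The \emph{rod} of occurrence $e$ is
\[
X_e=\{(ae,y):y\in\mathbb Z,\ y_e\le y<y'_e\}.
\]
Each rod has an even number of points, at most $L=2aKN$. Distinct rods lie on vertical lines at distance at least $a$. Let $X=\bigcup_eX_e$.

The signings of $X$ that alternate on every rod are exactly
\[
\sigma_u(ae,y)=u_e(-1)^y,\qquad u\in\{-1,1\}^N.
\]
Let $H_0$ be the contribution to $H(\sigma_u)$ of the pairs that lie within a rod. It does not depend on $u$. The next lemma is proved in Appendix~\ref{app:rods}.

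\begin{lemma}[Rod lemma]\label{lem:rod}
There is a polynomially bounded choice of $a$ for which the following hold.
\begin{enumerate}
\item[(i)] Every signing of $X$ that minimizes $H$ is of the form $\sigma_u$.
\item[(ii)] For every $u$, we have $\big|4a^\alpha\big(H(\sigma_u)-H_0\big)-J(u)\big|\le g_0/8$.
\end{enumerate}
\end{lemma}

By~\eqref{eq:split}, the signed energy controls the sum of the energies of the two classes. A schedule bounds each of them separately. We close this gap by taking two copies of $X$.

\begin{lemma}\label{lem:halves}
From the formula one can construct in polynomial time a set $Y\subset\mathbb Z^2$ of $2M$ points, where $M\ge N$, and explicit numbers $\Theta$ and $g>0$ with the following properties. The coordinates, $|\Theta|$, $g$ and $1/g$ are polynomially bounded, and:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, then $Y$ can be split into two sets of $M$ points, each of energy at most $\Theta$;
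\item[(ii)] otherwise, every split of $Y$ into two sets has a part of energy at least $\Theta+g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put
\[
M=|X|,\qquad g=\frac{g_0}{32a^\alpha},\qquad\theta=\frac12\Big(E(X)+H_0+\frac{J_0}{4a^\alpha}\Big),\qquad\Theta=\theta+2g.
\]
By Lemmas~\ref{lem:ends} and~\ref{lem:rod}, the quantity $4a^\alpha(\min H-H_0)$ is at most $J_0+g_0/4$ if the formula is satisfiable, and at least $J_0+3g_0/4$ otherwise. By~\eqref{eq:split}, the minimum of $E(X^+)+E(X^-)$ is then at most $\theta+g$ in the first case, and at least $\theta+3g$ in the second.

Let $Y=X\cup(X+h)$, where the integer vector $h$ is so long that the copies are disjoint and the pairs with one point in each copy have total energy at most $g$. A polynomially bounded $h$ suffices.

If the formula is satisfiable, take a minimizing signing of $X$. The sets $X^+\cup(X^-+h)$ and $X^-\cup(X^++h)$ each have $M$ points and energy at most $\theta+2g$. If it is not satisfiable, any split of $Y$ induces a split of each copy. The energies of its two parts therefore add up to at least $2(\theta+3g)=2(\Theta+g)$.
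\end{proof}

\subsection{Connecting the Rods to the Budget Gadget}
Fix $k\ge2$, and take $Y,M,\Theta,g$ from Lemma~\ref{lem:halves}. For large integers $D$ and $R$, replace each point $p\in Y$ by the item
\[
(R,0)+Dp\ \to\ (R+1,0)+Dp.
\]
We identify these items with the points of $Y$. We choose $D$ first, then $R$, and finally the budget.

Put $\kappa=\beta D^{-\alpha}$ and $\eta=4M\kappa$. Distinct points $p,p'\in Y$ have $d(p,p')\ge1$. The distance from the sender of one to the receiver of the other is within $1$ of $D\,d(p,p')$. Thus, whatever the value of $R$,
\[
A_{pp'}=\kappa\big(d(p,p')^{-\alpha}+O(1/D)\big).
\]
Choose a polynomially bounded $D$ so large that all these entries are at most $2\kappa$, and
\begin{gather}
\Big|\sum_{p,p'\in T}A_{pp'}-\kappa E(T)\Big|\le\frac{\kappa g}{10}\quad\text{for all }T\subseteq Y,\label{eq:D1}\\
\eta\le\frac12,\qquad3\eta^2M\le\frac{\kappa g}{10},\qquad\kappa(|\Theta|+g)\le\frac18.\label{eq:D2}
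\end{gather}
This is possible because the left side of~\eqref{eq:D1} is $O(\kappa M^2/D)$, and $3\eta^2M=48M^3\kappa^2$. The row sums of $A$ within $Y$ are at most $\eta$.

Put $\gamma=\beta R^{-\alpha}$, and let $\gamma_p=\gamma$ for $p\in Y$. To occupy all but two of the rounds, add $k-2$ further items called \emph{fillers}. Each is a copy of $(-x-1,0)\to(-x,0)$, where $x$ is an integer within $1$ of $R(M-1/2)^{-1/(2\alpha)}$. For a filler $j$, let $\gamma_j=\gamma\sqrt{M-1/2}$.

The distances between the gadget and the items of $Y$ differ from $R$ by a polynomially bounded amount that does not depend on $R$. The distances between the gadget and the fillers differ from $R(M-1/2)^{-1/(2\alpha)}$ by $O(1)$. So we can choose a polynomially bounded $R$ such that $(M+1)\gamma^2\le b_0$ and such that, for every $t\in(0,t_0]$, condition~\eqref{eq:lambda} holds with
\[
\lambda^2=1+\frac{\kappa g}{20M}.
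\]
Multiplying a number in $[0,2M]$ by $\lambda^2$ increases it by at most $\kappa g/10$.

Finally, use Fact~\ref{fact:tune} to add a budget gadget for $k$ rounds with
\begin{equation}\label{eq:B}
M+\kappa(\Theta+0.4g)\le B/\gamma^2\le M+\kappa(\Theta+0.6g).
\end{equation}
The denominator of $t$ is $O(1/(\gamma^2\kappa g))$, which is polynomially bounded.

\begin{proposition}\label{prop:plane}
This instance has a $k$-round schedule if and only if the formula is satisfiable.
\end{proposition}
\begin{proof}
Suppose that the formula is satisfiable. Put a core in every round. Add the two sets from Lemma~\ref{lem:halves}(i) to the first two rounds, and one filler to each remaining round. If $T$ is one of the two sets, then~\eqref{eq:D1}, \eqref{eq:D2} and~\eqref{eq:B} give
\[
\lambda^2\,\frac{\Phi(T)+3\eta^2\gamma^2M}{\gamma^2}\le\lambda^2\big(M+\kappa(\Theta+0.2g)\big)\le M+\kappa(\Theta+0.3g)<\frac B{\gamma^2}.
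\]
So the first two rounds are feasible by Lemma~\ref{lem:budget}(ii). If $T$ is a single filler, then
\[
\lambda^2\Phi(T)/\gamma^2\le M-\tfrac12+\kappa g/10<M-\tfrac18\le B/\gamma^2.
\]
The row sum within $T$ is zero, so Lemma~\ref{lem:budget}(ii) applies with an arbitrarily small value in place of $\eta$. Hence the remaining rounds are feasible too.

Conversely, take a $k$-round schedule. By Lemma~\ref{lem:core}, every round contains a core. By Lemma~\ref{lem:budget}(i), the set $T$ of items in any round satisfies
\begin{equation}\label{eq:sound}
\Phi(T)/\gamma^2<\lambda^2B/\gamma^2\le M+\kappa(\Theta+0.7g)\le M+\tfrac18.
\end{equation}
A filler together with any other item has load at least $(M+1/2)\gamma^2$. So the fillers occupy $k-2$ rounds that contain no other item, and $Y$ is split between the other two rounds. By~\eqref{eq:sound}, each of these holds at most $M$ items, and therefore exactly $M$. For either part $T$, \eqref{eq:D1} and~\eqref{eq:sound} now give
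\[
M+\kappa\big(E(T)-0.1g\big)\le\Phi(T)/\gamma^2<M+\kappa(\Theta+0.7g).
\]
Both parts thus have energy below $\Theta+g$. By Lemma~\ref{lem:halves}(ii), the formula is satisfiable.
\end{proof}

The instance has at least $m$ messages, all of length $1$, and its numerators and denominators are bounded by a polynomial in $m$. This proves Theorem~\ref{thm:main}(a). Corollary~\ref{cor:approx} follows from the case $k=2$ of the theorem, because an algorithm with ratio below $3/2$ uses at most two rounds whenever two suffice.

\section{Open Problems}\label{sec:open}
Our reductions separate $k$ rounds from $k+1$, and $3/2$ is the largest factor that such a gap gives for $k\ge2$. A larger factor would need a gap of at least two rounds. Is it NP-hard, for example, to find a four-round schedule when three rounds suffice?

The budget gadget is tuned close to the threshold. The margin is inverse polynomial in the plane, and can be exponentially small on a line. We do not show that hardness for small $\alpha$ survives if the algorithm may lower $\beta$ by a small fixed percentage. We also leave open whether the problem with a fixed number of rounds is strongly NP-hard on a line.

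\appendix

\section{Proof of the Budget Lemma}\label{app:budget}
\begin{proof}[Proof of Lemma~\ref{lem:budget}(i)]
Take powers satisfying~\eqref{eq:feas} on $Z\cup T$, scaled so that $\sum_{z\in Z}P_z=2q$. Add the inequalities of the $2q$ core messages. Since the column sums of $A$ within $Z$ equal $1-2qB$, we get
\[
2q>2q(1-2qB)+\frac{2q}\lambda\sum_{j\in T}\gamma_jP_j,
\qquad\text{that is,}\qquad\sum_{j\in T}\gamma_jP_j<2q\lambda B.
\]
The inequality of an item $i\in T$ gives
\[
P_i>\frac{2q}\lambda\gamma_i+\sum_{j\in T}A_{ij}P_j.
\]
In particular $P_j>2q\gamma_j/\lambda$ for all $j\in T$. Substituting this on the right yields
\[
P_i>\frac{2q}\lambda\Big(\gamma_i+\sum_{j\in T}A_{ij}\gamma_j\Big).
\]
Multiply by $\gamma_i$ and sum over $i\in T$. This gives $(2q/\lambda)\Phi(T)\le\sum_{i\in T}\gamma_iP_i<2q\lambda B$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}(ii)]
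For $i\in T$, let $\omega_i=\sum_{j\in T}A_{ij}\gamma_j$, so that $\omega_i\le\eta\Gamma$. Use the powers
\[
P_z=1\quad(z\in Z),\qquad P_i=2q\lambda\big(\gamma_i+\omega_i+3\eta^2\Gamma\big)\quad(i\in T).
\]
For an item $i$, the right side of~\eqref{eq:feas} is at most
\[
2q\lambda\gamma_i+2q\lambda\big(\omega_i+\eta^2\Gamma+3\eta^3\Gamma\big).
\]
This is less than $P_i$ because $0<\eta\le1/2$. For a core message, the right side is at most
\[
1-2qB+\lambda\sum_{i\in T}\gamma_iP_i\le1-2qB+2q\lambda^2\big(\Phi(T)+3\eta^2\Gamma^2|T|\big)<1.\qedhere
\]
\end{proof}

\section{Proof of the Alternation and Rod Lemmas}\label{app:rods}
We first express signed energy as an integral over disks, following the idea of~\cite{FL86}. For a signing $\sigma$ of $X$ and an open disk $U$, write $\sigma(U)=\sum_{p\in X\cap U}\sigma(p)$. On the open disks with center $x\in\mathbb R^2$ and radius $\rho\ge1/2$, define the measure
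\[
d\mu=c_\alpha\,\rho^{-\alpha-3}\,dx\,d\rho.
\]

\begin{fact}\label{fact:disk}
The constant $c_\alpha>0$ can be chosen so that any two signings $\sigma,\tau$ of any finite set $X\subset\mathbb Z^2$ satisfy
\[
H(\sigma)-H(\tau)=\int\big(\sigma(U)^2-\tau(U)^2\big)\,d\mu(U).
\]
\end{fact}
\begin{proof}
For distinct points $p,p'$ of the plane, consider
\[
\int_0^\infty\operatorname{area}\{x:d(x,p)<\rho,\ d(x,p')<\rho\}\,\rho^{-\alpha-3}\,d\rho.
\]
The area is zero for $\rho\le d(p,p')/2$. For larger $\rho$ it is positive and at most $\pi\rho^2$. Since $\alpha>0$, the integral is positive and finite. It depends only on $d(p,p')$, and by scaling it is homogeneous of degree $-\alpha$. So it equals $d(p,p')^{-\alpha}/c_\alpha$ for some constant $c_\alpha>0$.

For integer points, radii below $1/2$ contribute nothing. Thus $d(p,p')^{-\alpha}=\mu\{U:p,p'\in U\}$. Summing over pairs gives
\[
H(\sigma)=\int\big(\sigma(U)^2-|X\cap U|\big)\,d\mu(U).
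\]
The disks that meet $X$ have finite measure, so both terms are integrable. Now subtract the same identity for $\tau$.
\end{proof}

\begin{fact}\label{fact:defect}
There is a constant $c_0>0$ with the following property. Let $X$ be a finite set of integer points on an axis-parallel line. Let $\tau$ be an alternating signing of $X$, and let $\sigma$ be any signing.
\begin{enumerate}
\item[(i)] Every disk $U$ satisfies $\tau(U)^2\le1$ and $\tau(U)^2\le\sigma(U)^2$.
\item[(ii)] If $\sigma$ agrees on two consecutive points at distance $\ell$, then $\sigma(U)^2-\tau(U)^2=4$ on a set of disks of measure at least $c_0\ell^{-\alpha-3}$, all of radius less than $\ell/2+1$.
\end{enumerate}
\end{fact}
\begin{proof}
The points of $X$ in a disk are consecutive. If their number is even, then $\tau(U)=0$. If it is odd, then $|\tau(U)|=1\le|\sigma(U)|$. This proves (i).

For (ii), take the disks whose center is within $1/10$ of the midpoint of the two points, and whose radius lies in $[\ell/2+1/5,\ \ell/2+4/5]$. Each contains both points. It contains no other point of $X$, because every other point is at distance at least $\ell/2+1$ from the midpoint. So $\sigma(U)^2=4$ and $\tau(U)=0$. The radii lie between $1/2$ and $2\ell$, so these disks have measure at least
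\[
c_\alpha\cdot\frac\pi{100}\cdot\frac35\cdot(2\ell)^{-\alpha-3}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:alt} follows at once from Facts~\ref{fact:disk} and~\ref{fact:defect}. It remains to prove the rod lemma. For each of its two parts, we show that it holds as soon as $a$ exceeds some polynomial in $N$.

\begin{proof}[Proof of Lemma~\ref{lem:rod}(i)]
Suppose that $\sigma$ fails to alternate on some rod. Let $\tau=\sigma_u$ for an arbitrary $u$. We split the integral in Fact~\ref{fact:disk} at radius $a/2$.

A disk of radius less than $a/2$ meets at most one rod. The integrand is nonnegative on these disks, by Fact~\ref{fact:defect}(i). Now apply Fact~\ref{fact:defect}(ii), with $\ell=1$, to a rod on which $\sigma$ does not alternate. The resulting disks have radius less than $3/2<a/2$. So the small disks contribute at least $c_0$ in total.

Next consider a radius $\rho\ge a/2$. Each rod contributes at most $1$ to $|\tau(U)|$, so the integrand is at least $-N^2$. It vanishes unless the disk meets a rod. The centers of the disks of radius $\rho$ that meet a given rod lie in a rectangle of area at most
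\[
2\rho(L+2\rho)\le12KN\rho^2,
\]
where we used $L=2aKN\le4KN\rho$. There are $N$ rods, so
\[
H(\sigma)-H(\tau)\ge c_0-12c_\alpha KN^4\int_{a/2}^\infty\rho^{-\alpha-1}\,d\rho=c_0-O(KN^4a^{-\alpha}).
\]
This is positive once $a$ exceeds a suitable polynomial in $N$. Then $\sigma$ does not minimize $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rod}(ii)]
Fix distinct occurrences $e$ and $f$. Put $b=a|e-f|\ge a$ and
\[
F(y,z)=\big(b^2+(y-z)^2\big)^{-\alpha/2}=b^{-\alpha}\,\psi\Big(\frac{y-z}b\Big),\qquad\text{where }\psi(x)=(1+x^2)^{-\alpha/2}.
\]
The first three derivatives of $\psi$ are bounded on $\mathbb R$. Hence the partial derivatives of $F$ of order $r\le3$ are $O(a^{-\alpha-r})$ everywhere. The pairs in $X_e\times X_f$ contribute $u_eu_fI_{ef}$ to $H(\sigma_u)$, where
\[
I_{ef}=\sum_{y_e\le y<y'_e}\ \sum_{y_f\le z<y'_f}(-1)^{y+z}F(y,z).
\]

All four limits are even, so the sum splits into blocks of four terms, indexed by even $y$ and even $z$. Write $G$ for the mixed second partial derivative of $F$. A block equals
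\begin{align*}
F(y,z)-F(y+1,z)-F(y,z+1)+F(y+1,z+1)&=\iint_{[y,y+1]\times[z,z+1]}G\\
&=\frac14\iint_{[y,y+2]\times[z,z+2]}G+O(a^{-\alpha-3}),
\end{align*}
because $G$ varies by $O(a^{-\alpha-3})$ on the larger square. There are at most $L^2$ blocks, and the larger squares tile $[y_e,y'_e]\times[y_f,y'_f]$. Therefore
\[
I_{ef}=\frac14\Big(F(y_e,y_f)-F(y'_e,y_f)-F(y_e,y'_f)+F(y'_e,y'_f)\Big)+O(L^2a^{-\alpha-3}).
\]

Replace $y'_e$ and $y'_f$ by the second coordinates of $ap'_e$ and $ap'_f$. This moves each by at most $2$, and so changes the expression by $O(a^{-\alpha-1})$. The bracket then becomes $a^{-\alpha}$ times the bracket for $(e,f)$ in the definition of $J$. Summing over the fewer than $N^2$ pairs $(e,f)$, and using $L=2aKN$, we obtain
\[
4a^\alpha\big(H(\sigma_u)-H_0\big)=J(u)+O(K^2N^4/a).
\]
Since $K$ and $1/g_0$ are polynomially bounded, the error is at most $g_0/8$ once $a$ exceeds a suitable polynomial in $N$.
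\end{proof}

\end{document}
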